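\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\let\emptyset\varnothing
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sh}{\varphi^{Sh}}
\newcommand{\ED}{\varphi^{ED}}

\begin{document}

\title{\textbf{RELAXING LINEARITY AND NULL PLAYER NEUTRALITY IN TU-GAMES: A SHARP THRESHOLD}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For TU-games with $n\geq3$ players, Gon\c{c}alves-Dosantos, Mart\'inez and S\'anchez-Soriano characterized the affine combinations of the Shapley and equal division solutions by efficiency, linearity, symmetry, and null player neutrality. We weaken two of these axioms at once. Linearity is replaced by \emph{negligibility}: a bounded perturbation of the game $mv$ changes payoffs by $o(m)$. Neutrality is required only between augmentations that have the same total worth at each coalition size in a given set $Q$, the original axiom being the case $Q=\{n\}$. Together with efficiency and symmetry, the two weakened axioms force linearity if and only if $|Q|\leq n-2$, and they then characterize an explicit family with $|Q|$ parameters. More generally, we determine all permutation-invariant spaces of linear statistics that can be held fixed in this way without losing linearity. As an application, we extend the characterization of the egalitarian Shapley values by weak monotonicity to every list of aggregates that satisfies our criterion and a positivity condition.
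\end{abstract}

\textbf{Keywords}: TU-games, null player neutrality, linearity, monotonicity, Shapley solution, equal division solution.

\textbf{JEL Codes}: C71, D71

\section{Introduction}

A solution for cooperative games with transferable utility (TU-games) must settle which features of a game are allowed to affect a player's payoff. The \emph{Shapley value} \citep{Shapley53} uses only the player's own marginal contributions, and \citet{Young85} proved that no other efficient and symmetric solution does so. The \emph{equal division solution} uses only the worth of the grand coalition. Their convex combinations, the \emph{egalitarian Shapley values} of \citet{Joosten96}, use both kinds of information. They were axiomatized with the help of linearity or additivity by \citet{Brink13} and \citet{Casajus13}, and by efficiency, symmetry, and weak monotonicity alone by \citet{Casajus14}.

Recently, \citet{GMS26} proposed \emph{null player neutrality}. When a game is augmented by another game in which player $i$ is null, this axiom lets the augmentation affect $i$ only through its grand-coalition worth. Their main theorem says that, with $n\geq3$ players, efficiency, linearity, symmetry, and null player neutrality characterize the solutions $\alpha\ED+(1-\alpha)\Sh$ with $\alpha\in\R$. They also show that linearity cannot be omitted, or even replaced by additivity.

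This paper asks how far linearity and null player neutrality can be relaxed. In place of the former we use \emph{negligibility}, which says that a bounded perturbation of the game $mv$ changes payoffs by $o(m)$ as $m\to\infty$. Every uniformly continuous solution has this property, and so does every continuous and positively homogeneous one, such as the prenucleolus. As for neutrality, there are reasons to let a null player be affected by more than the worth of the grand coalition. Under equal surplus division, for instance, she is also affected by the total stand-alone worth. We therefore fix a permutation-invariant space $\A$ of linear statistics of the game, and require neutrality only between augmentations on which all these statistics agree. We call this \emph{$\A$-neutrality}. The larger $\A$ is, the weaker the axiom.

Our main results (Theorems \ref{thm_main} and \ref{thm_sharp}) show that, on the class of all games with $n\geq3$ players, efficiency, symmetry, negligibility, and $\A$-neutrality force linearity if and only if $\A$ satisfies an explicit condition, which we call \emph{coarseness}. In that case the axioms characterize the solutions that tax Harsanyi dividends and share the revenue equally, the revenue being a statistic in $\A$. Two special cases stand out. First, the theorem of \citet{GMS26} holds with negligibility in place of linearity (Corollary \ref{cor_npn}). Second, if $\A$ records the total worth of the coalitions of each size in a set $Q$, then linearity is forced exactly when $|Q|\leq n-2$ (Corollary \ref{cor_Q}).

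The closest results that do not assume linearity are the following. \citet{Basteck23} study \emph{constrained marginality}, which on the class of all games is equivalent to null player neutrality. They combine it with efficiency, symmetry, the null player property, and weak coalitional monotonicity to single out the Shapley value. \citet{Casajus14} and \citet{Yokote17} derive linearity from monotonicity with respect to particular parameters of the game. Theorem \ref{thm_mon} treats monotonicity with respect to marginal contributions and an arbitrary finite list of aggregates, subject to a positivity condition, and decides exactly when it implies linearity for efficient and symmetric solutions.

Section \ref{sec_prel} fixes the notation. Section \ref{sec_main} introduces the axioms and proves the characterization and its sharpness. Section \ref{sec_further} deals with monotonicity and with the effect of dropping negligibility. Section \ref{sec_concl} concludes.

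\section{Preliminaries}\label{sec_prel}

Throughout, $N=\{1,\dots,n\}$ is a fixed set of \textbf{players}, with $n\geq3$. A \textbf{TU-game} is a function $v:2^N\to\R$ with $v(\emptyset)=0$. The vector space of all games is $\V^N$, equipped with any norm. The sizes of coalitions $S,T$ are written $s,t$, and braces around singletons are omitted. For a permutation $\pi$ of $N$, the game $\pi v$ is given by $(\pi v)(\pi S)=v(S)$.

For $T\neq\emptyset$, the \emph{unanimity game} $u_T$ takes the value $1$ on the supersets of $T$ and $0$ elsewhere. Every game has a unique expansion $v=\sum_{T\neq\emptyset}\lambda_T(v)u_T$, whose coefficients
$$
\lambda_T(v)=\sum_{S\subseteq T}(-1)^{t-s}v(S)
$$
are the \emph{Harsanyi dividends}. The \emph{marginal contributions} of $i$ are the numbers $\partial_iv(S)=v(S\cup i)-v(S)$, $S\subseteq N\setminus i$, and $i$ is \emph{null} if they all vanish. The games in which $i$ is null form the subspace
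$$
Z_i=\operatorname{span}\{u_T: i\notin T\}.
$$
Players $i$ and $j$ are \emph{symmetric} in $v$ if transposing them leaves $v$ unchanged. Equivalently, $\lambda_{T\cup i}(v)=\lambda_{T\cup j}(v)$ for all $T\subseteq N\setminus\{i,j\}$.

A \textbf{statistic} is a linear map $\sigma:\V^N\to\R$. It is an \textbf{aggregate} if it is invariant under all permutations of the players, that is, if
$$
\sigma(v)=\sum_{T\neq\emptyset}\alpha_t\lambda_T(v)
$$
for some \emph{weights} $\alpha_1,\dots,\alpha_n$. Examples are $v(N)$, whose weights all equal $1$, and the total worth at size $s$, $W_s(v)=\sum_{|S|=s}v(S)$. A linear space $\A$ of statistics is \textbf{anonymous} if $v\mapsto\sigma(\pi v)$ belongs to $\A$ for every $\sigma\in\A$ and every permutation $\pi$. It is \textbf{coarse} if every $\sigma\in\A$ is an aggregate whose weights satisfy
$$
\alpha_1=\dots=\alpha_{n-2}=0\quad\Longrightarrow\quad\alpha_{n-1}=0 .
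$$

A \textbf{solution} is a map $\varphi:\V^N\to\R^n$. We use the following ones.

\textbf{Shapley and equal division solutions}. For each $v\in\V^N$ and each $i\in N$,
$$
\Sh_i(v)=\sum_{T\ni i}\frac{\lambda_T(v)}{t},\qquad \ED_i(v)=\frac{v(N)}{n}.
$$

\textbf{$\sigma$-egalitarian Shapley solution}. For an aggregate $\sigma$ with weights $(\alpha_t)$, let $\varphi^\sigma=\Sh+R^\sigma$, where
$$
R_i^\sigma(v)=\frac{\sigma(v)}{n}-\sum_{T\ni i}\frac{\alpha_t\lambda_T(v)}{t}.
$$

Thus $\varphi^\sigma$ taxes the dividend of $T$ at rate $\alpha_t$, leaves the rest to the members of $T$, and shares the revenue $\sigma(v)$ among all players. For $\sigma(v)=\alpha v(N)$ we obtain $\alpha\ED+(1-\alpha)\Sh$. The weight $\alpha_n$ has no effect on $\varphi^\sigma$, while the other weights are recovered from $\varphi_i^\sigma(u_T)=\alpha_t/n$ for $i\notin T$. These solutions are not new: they are the efficient, linear, and permutation-covariant solutions \citep[see][]{Ruiz98}, written in terms of dividends.

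\section{Neutrality relative to aggregates}\label{sec_main}

We begin with three standard requirements and the axiom of \citet{GMS26}.

\textbf{Efficiency}. For each $v\in\V^N$, $\sum_{i\in N}\varphi_i(v)=v(N)$.

\textbf{Symmetry}. If $i$ and $j$ are symmetric in $v$, then $\varphi_i(v)=\varphi_j(v)$.

\textbf{Linearity}. The map $\varphi$ is linear over $\R$.

A map $f$ between vector spaces is \emph{additive} if $f(x+y)=f(x)+f(y)$ for all $x,y$.

\textbf{Null player neutrality}. For all $v,w,u\in\V^N$ and $i\in N$, if $w,u\in Z_i$ and $w(N)=u(N)$, then $\varphi_i(v+w)=\varphi_i(v+u)$.

Our first axiom compares two augmentations only when they agree on a given linear space $\A$ of statistics.

\textbf{$\A$-neutrality}. For all $v,w,u\in\V^N$ and $i\in N$, if $w,u\in Z_i$ and $\sigma(w)=\sigma(u)$ for all $\sigma\in\A$, then $\varphi_i(v+w)=\varphi_i(v+u)$.

For $\A=\{0\}$ this is the coalitional strategic equivalence of \citet{Chun89}. If $\A$ is spanned by $v(N)$ it is null player neutrality, and enlarging $\A$ weakens it. Given a subspace $L$ of $\V^N$, call a function $f$ \emph{$L$-invariant} if $f(v+z)=f(v)$ for all $v\in\V^N$ and $z\in L$. Then $\A$-neutrality says precisely that each $\varphi_i$ is $K_i$-invariant, where
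$$
K_i=\{z\in Z_i:\sigma(z)=0\text{ for all }\sigma\in\A\}.
$$

For the second axiom, think of $mv$ as a venture carried out $m$ times. A side activity of bounded size should have a vanishing effect on the payoff per round.

\textbf{Negligibility}. For each $v\in\V^N$ and each bounded sequence $(w_m)_{m\geq1}$ in $\V^N$,
$$
\lim_{m\to\infty}\frac{\varphi(mv+w_m)-\varphi(mv)}{m}=0 .
$$

\textbf{Weak negligibility}. The same limit holds for each $v$ and each constant sequence $w_m=w$.

\begin{proposition}\label{prop_negl}
Negligibility holds for every uniformly continuous solution, and in particular for every linear one. It also holds for every continuous solution such that $\varphi(mv)=m\varphi(v)$ for all $v$ and all positive integers $m$. Weak negligibility holds for every additive solution.
\end{proposition}
\begin{proof}
In the first case, choose $\delta>0$ such that $\|\varphi(v)-\varphi(v')\|\leq1$ whenever $\|v-v'\|\leq\delta$. Subdividing a segment gives $\|\varphi(mv+w_m)-\varphi(mv)\|\leq1+\|w_m\|/\delta$. In the second case the quotient in the axiom is $\varphi(v+w_m/m)-\varphi(v)$. In the third it is $\varphi(w)/m$.
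\end{proof}

The result that we extend is the following.

\begin{theorem}[\citealt{GMS26}]\label{thm_GMS}
The solutions satisfying efficiency, linearity, symmetry, and null player neutrality are exactly $\alpha\ED+(1-\alpha)\Sh$, $\alpha\in\R$.
\end{theorem}

In our characterization, linearity moves from the hypotheses to the conclusion.

\begin{theorem}\label{thm_main}
Let $\A$ be a coarse space of statistics.
\begin{itemize}
\item[(i)] A solution $\varphi$ satisfies efficiency, symmetry, negligibility, and $\A$-neutrality if and only if $\varphi=\varphi^\sigma$ for some $\sigma\in\A$.
\item[(ii)] A solution $\varphi$ satisfies efficiency, symmetry, weak negligibility, and $\A$-neutrality if and only if there are $\sigma^1,\dots,\sigma^k\in\A$ and additive functions $f_1,\dots,f_k:\R\to\R$ such that, for all $v$ and $i$,
$$
\varphi_i(v)=\Sh_i(v)+\sum_{l=1}^k f_l\bigl(R_i^{\sigma^l}(v)\bigr).
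$$
\end{itemize}
\end{theorem}

The idea of the proof is to freeze the values of the statistics, and to extend the solution from the resulting affine subspace to a solution that depends only on marginal contributions. The extension is symmetric but need not be efficient, and the work lies in identifying the sum of its payoffs. That sum determines the extension, by the following form of Young's theorem. We recall his argument for completeness.

\begin{lemma}[\citealt{Young85}]\label{lem_young}
Let $F$ and $G$ be symmetric solutions such that $F_i$ and $G_i$ are $Z_i$-invariant for each $i$. If $\sum_iF_i=\sum_iG_i$, then $F=G$.
\end{lemma}
\begin{proof}
We show that $D=F-G$ vanishes at $v$, by induction on the number of coalitions $T$ with $\lambda_T(v)\neq0$. Let $I$ be their intersection, with $I=N$ if there are none. If $i\notin I$, one such $T$ omits $i$, and $D_i(v)=D_i(v-\lambda_T(v)u_T)=0$. The players in $I$ are pairwise symmetric and their payoffs under $D$ add up to zero, so these payoffs vanish too.
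\end{proof}

For $f:\V^N\to\R$ and $h\in\V^N$, write $\Delta_hf(v)=f(v+h)-f(v)$. These operators commute, and they preserve invariance under any subspace. Call $f$ \emph{slow} if $f(v+mh)/m\to0$ as the integer $m$ tends to $+\infty$, for all $v,h\in\V^N$. Slow functions form a vector space, which is preserved by each $\Delta_h$ and by precomposition with affine maps of $\V^N$.

The next lemma is the central step. Removing summands one at a time by difference operators is a classical device for functional equations \citep[see, e.g.,][]{Ghurye62}. Here it serves to propagate an identity from an affine subspace to all games.

\begin{lemma}\label{lem_key}
Let $P:\V^N\to\R^k$ be a linear map such that
\begin{equation}\label{eq_onto}
P(Z_i\cap Z_j)=\R^k\qquad\text{for all }i,j\in N.
\end{equation}
Let $M\subseteq N$ and $H=\sum_{i\in M}g_i$, where each $g_i$ is slow and $Z_i$-invariant.
\begin{itemize}
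\item[(a)] For each $j\in N$, if $H$ is $(Z_j\cap\ker P)$-invariant, then it is $Z_j$-invariant.
\item[(b)] If $H$ vanishes on $P^{-1}(c)$ for some $c\in\R^k$, then it vanishes on $\V^N$.
\end{itemize}
\end{lemma}
\begin{proof}
Both statements are trivial if $M=\emptyset$, so let $M\neq\emptyset$.

(a) Let $h\in Z_j$. For each $i\in M$, use \eqref{eq_onto} to choose $h_i\in Z_i\cap Z_j$ with $P(h_i)=P(h)$. Since $h-h_i\in Z_j\cap\ker P$, the operators $\Delta_h$ and $\Delta_{h_i}$ agree on all $(Z_j\cap\ker P)$-invariant functions. Moreover $\Delta_{h_i}g_i=0$. Hence
$$
\Delta_h^{|M|}H=\Bigl(\prod_{i\in M}\Delta_{h_i}\Bigr)H=0 .
$$
For each $v$, the sequence $H(v+mh)$, $m=0,1,2,\dots$, is therefore a polynomial in $m$. It is $o(m)$ because $H$ is slow, so it is constant. In particular $H(v+h)=H(v)$.

(b) We use induction on $|M|$. Fix $j\in M$ and let $z\in Z_j\cap\ker P$. The function
$$
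\Delta_zH=\sum_{i\in M\setminus j}\Delta_zg_i
$$
vanishes on $P^{-1}(c)$, and each $\Delta_zg_i$ is slow and $Z_i$-invariant. By the induction hypothesis, $\Delta_zH=0$ everywhere. Thus $H$ is $(Z_j\cap\ker P)$-invariant, and by (a) it is $Z_j$-invariant. Since $P(Z_j)=\R^k$, we have $\V^N=P^{-1}(c)+Z_j$. Hence $H=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
We start with sufficiency. For $\sigma\in\A$, the map $R^\sigma$ is linear and symmetric, and its components add up to zero. If $z\in K_i$, then $\Sh_i(z)=0$ and $R_i^\sigma(z)=\sigma(z)/n=0$. So the solutions in (ii) are additive, efficient, symmetric, and $\A$-neutral. Those in (i) are linear members of this class. Proposition \ref{prop_negl} gives the remaining axiom in each case.

For necessity, let $\varphi$ satisfy the axioms in (ii), and put $\psi=\varphi-\Sh$. Then $\psi$ is symmetric and weakly negligible, each $\psi_i$ is $K_i$-invariant, and $\sum_i\psi_i=0$.

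Let $\sigma^1,\dots,\sigma^k$ be a basis of a complement of $\A\cap\R\lambda_N$ in $\A$, where $k=0$ is allowed. Put $P=(\sigma^1,\dots,\sigma^k)$. The vector $\omega_t=P(u_T)$ depends only on $t$. The vectors $\omega_1,\dots,\omega_{n-2}$ span $\R^k$. Otherwise a nontrivial combination of the $\sigma^l$ would have its first $n-2$ weights equal to zero, and by coarseness it would be a multiple of $\lambda_N$, contrary to our choice. Since $Z_i\cap Z_j$ contains unanimity games of all sizes $1,\dots,n-2$, condition \eqref{eq_onto} holds. Since $\lambda_N$ vanishes on $Z_i$, we also have $K_i=Z_i\cap\ker P$.

\medskip
\emph{Step 1: Freezing the statistics.} For $c\in\R^k$, define a solution $F^c$ by
$$
F_i^c(v)=\psi_i(v+z),\qquad\text{where }z\in Z_i\text{ and }P(v+z)=c .
$$
Such a $z$ exists by \eqref{eq_onto}. Any two choices differ by an element of $K_i$, so $F_i^c$ is well defined. It is $Z_i$-invariant by construction, and $F^c=\psi$ on $P^{-1}(c)$. Hence
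$$
H^c=\sum_{i\in N}F_i^c
$$
vanishes on $P^{-1}(c)$. Moreover, $F^c$ is symmetric. Indeed, let $i$ and $j$ be symmetric in $v$, and choose $z\in Z_i\cap Z_j$ with $P(v+z)=c$. They remain symmetric in $v+z$, so $F_i^c(v)=\psi_i(v+z)=\psi_j(v+z)=F_j^c(v)$. This step does not use weak negligibility.

\medskip
\emph{Step 2: Each $\Delta_wF_i^c$, $w\in\V^N$, is slow.} For all games $v,h,w$,
$$
\Delta_w\psi_i(v+mh)=\bigl[\psi_i(mh+v+w)-\psi_i(mh)\bigr]-\bigl[\psi_i(mh+v)-\psi_i(mh)\bigr],
$$
which is $o(m)$ by weak negligibility. So every $\Delta_w\psi_i$ is slow. Choose a linear map $r_i:\R^k\to Z_i$ with $P\circ r_i$ the identity, and put $L_i(v)=v-r_i(P(v))$. Then $F_i^c(v)=\psi_i(L_i(v)+r_i(c))$. Therefore
$$
\Delta_wF_i^c(v)=(\Delta_{L_i(w)}\psi_i)\bigl(L_i(v)+r_i(c)\bigr),
$$
which is a slow function of $v$.

\medskip
\emph{Step 3: $H^c(v)=a_c(c-P(v))$ for an additive function $a_c:\R^k\to\R$.} If $w\in\ker P$, then $\Delta_wH^c=\sum_i\Delta_wF_i^c$ vanishes on $P^{-1}(c)$. By Step 2 and Lemma \ref{lem_key}(b), it vanishes everywhere. So $H^c$ is $\ker P$-invariant, and we can write $H^c(v)=a_c(c-P(v))$ for a function $a_c$ with $a_c(0)=0$.

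Now let $w$ be any game. The function $\Delta_wH^c$ is $\ker P$-invariant, so by Step 2 and Lemma \ref{lem_key}(a) it is also $Z_1$-invariant. As $\V^N=\ker P+Z_1$, it is constant. Since $P$ is onto, this says that $a_c(x+y)-a_c(x)$ does not depend on $x$, for any $y\in\R^k$. Taking $x=0$ shows that $a_c$ is additive.

\medskip
\emph{Step 4: Individual payoffs.} Define
$$
G_i^c(v)=a_c\Bigl(\frac cn-\sum_{T\ni i}\frac{\lambda_T(v)}{t}\,\omega_t\Bigr).
$$
The solution $G^c$ is symmetric, $G_i^c$ is $Z_i$-invariant, and $\sum_iG_i^c(v)=a_c(c-P(v))=H^c(v)$ by additivity. Lemma \ref{lem_young} gives $F^c=G^c$. Taking $c=P(v)$, we obtain
\begin{equation}\label{eq_psi}
\psi_i(v)=a_{P(v)}(\rho_i(v)),\qquad\text{where }\rho_i=(R_i^{\sigma^1},\dots,R_i^{\sigma^k}).
\end{equation}

\medskip
\emph{Step 5: The function $a_c$ does not depend on $c$.} For $1\leq t\leq n-2$, take coalitions $T,T'$ of size $t$ with $1\in T$ and $1\notin T'$. Then $u_{T'}-u_T\in\ker P$ and $\rho_1(u_{T'}-u_T)=\omega_t/t$. Hence $\rho_1(\ker P)=\R^k$. Given $x,c\in\R^k$, choose $h\in\ker P$ with $\rho_1(h)=x$, and $w$ with $P(w)=c$. By \eqref{eq_psi},
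$$
\psi_1(mh+w)-\psi_1(mh)=m\bigl(a_c(x)-a_0(x)\bigr)+a_c(\rho_1(w)).
$$
Weak negligibility forces $a_c(x)=a_0(x)$. Thus $\psi_i=a_0\circ\rho_i$. Writing $a_0(x)=\sum_lf_l(x_l)$, with each $f_l$ additive, proves (ii).

\medskip
\emph{Step 6: Linearity.} Suppose that $\varphi$ satisfies negligibility. The case $v=0$ of the axiom shows that $\psi(w_m)/m\to0$ for every bounded sequence $(w_m)$. So $\psi$ is bounded on the unit ball, since otherwise we could choose $w_m$ there with $\|\psi(w_m)\|\geq m$. As $\rho_1$ is linear and onto, $a_0$ is bounded near the origin, and so is each $f_l$. An additive real function that is bounded on an interval is linear \citep{Aczel66}. Hence $f_l(x)=\beta_lx$ for some $\beta_l\in\R$, and $\varphi=\varphi^\sigma$ with $\sigma=\sum_l\beta_l\sigma^l\in\A$. This proves (i).
\end{proof}

Among anonymous spaces, coarseness is also necessary, even for very regular solutions.

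\begin{theorem}\label{thm_sharp}
Let $\A$ be an anonymous space of statistics that is not coarse. Then some non-additive solution satisfies efficiency, symmetry, negligibility, and $\A$-neutrality. It can be chosen Lipschitz continuous and positively homogeneous.
\end{theorem}
\begin{proof}
We construct a nonzero solution $\chi$ that is symmetric, Lipschitz, and positively homogeneous, with $\sum_i\chi_i=0$, with each $\chi_i$ $K_i$-invariant, and with $\chi(-v)=\chi(v)$. The last property rules out additivity, so $\Sh+\chi$ is as required by Proposition \ref{prop_negl}. At least one of the following cases occurs.
\begin{itemize}
\item[(i)] $\A$ contains an aggregate $\sigma$ with $\alpha_1=\dots=\alpha_{n-2}=0$ and $\alpha_{n-1}\neq0$. Let $z\in K_i$. Its dividends vanish on all coalitions containing $i$, so $0=\sigma(z)=\alpha_{n-1}\lambda_{N\setminus i}(z)$. Thus $\lambda_{N\setminus j}(z)=0$ for every $j\in N$, and we may take
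$$
\chi_i(v)=|\lambda_{N\setminus i}(v)|-\frac1n\sum_{j\in N}|\lambda_{N\setminus j}(v)| .
$$
\item[(ii)] $\A$ contains a statistic $\tau$ that is not an aggregate. Then $\tau$ is not invariant under some transposition $\theta$. For $i<j$, let $\theta_{ij}$ be the transposition of $i$ and $j$, choose $\pi$ with $\pi\theta_{ij}=\theta\pi$, and put
$$
\tau_{ij}(v)=\tau(\pi v)-\tau(\pi\theta_{ij}v)=\tau(\pi v)-\tau(\theta\pi v).
$$
This is a nonzero element of $\A$ that vanishes whenever $i$ and $j$ are symmetric in $v$. Take
$$
\chi(v)=\Bigl(\min_{i<j}|\tau_{ij}(v)|\Bigr)(1,-1,0,\dots,0).
$$
It is symmetric, because it vanishes on every game with two symmetric players. It is nonzero, because finitely many hyperplanes do not cover $\V^N$. The other properties are immediate.\qedhere
\end{itemize}
\end{proof}

Since $n\geq3$, the space spanned by $v(N)$ is coarse. Theorem \ref{thm_main} and Proposition \ref{prop_negl} thus give the following strengthening of Theorem \ref{thm_GMS}.

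\begin{corollary}\label{cor_npn}
A solution satisfies efficiency, symmetry, negligibility, and null player neutrality if and only if it equals $\alpha\ED+(1-\alpha)\Sh$ for some $\alpha\in\R$. The same holds with negligibility replaced by uniform continuity, or by continuity and positive homogeneity.
\end{corollary}

\citet{GMS26} use a Hamel basis to construct an additive solution that satisfies their other three axioms but lies outside this family. Theorem \ref{thm_main}(ii) identifies all such solutions: they are $\Sh_i+f(\ED_i-\Sh_i)$, with $f$ additive and not linear.

We now measure how much neutrality can be given up. For $Q\subseteq\{1,\dots,n\}$, let $\A_Q=\operatorname{span}\{W_s:s\in Q\}$, so that null player neutrality corresponds to $Q=\{n\}$. For a coalition $S$, define $v|_S\in\V^N$ by $v|_S(T)=v(T\cap S)$.

\begin{corollary}\label{cor_Q}
If $|Q|\leq n-2$, a solution $\varphi$ satisfies efficiency, symmetry, negligibility, and $\A_Q$-neutrality if and only if there are real numbers $(\beta_s)_{s\in Q}$ such that, for all $v$,
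$$
\varphi(v)=\Sh(v)+\sum_{s\in Q}\beta_s\sum_{|S|=s}\bigl(\ED(v|_S)-\Sh(v|_S)\bigr).
$$
These numbers are unique. If $|Q|\geq n-1$, the four axioms admit non-additive solutions.
\end{corollary}
\begin{proof}
The aggregates excluded by coarseness are the nonzero multiples of
$$
\sum_{j\in N}\lambda_{N\setminus j}+b\lambda_N=\sum_{s=1}^n(-1)^{n-s}\bigl(b-(n-s)\bigr)W_s,\qquad b\in\R .
$$
At most one coefficient on the right is zero, and any prescribed one is zero for a suitable $b$. Since $W_1,\dots,W_n$ are linearly independent, $\A_Q$ is coarse if and only if $|Q|\leq n-2$.

Next, $v|_S=\sum_{\emptyset\neq T\subseteq S}\lambda_T(v)u_T$, and $W_s(u_T)$ counts the coalitions of size $s$ that contain $T$. Hence $R^{W_s}(v)=\sum_{|S|=s}(\ED(v|_S)-\Sh(v|_S))$. Theorems \ref{thm_main} and \ref{thm_sharp} now give everything except uniqueness. For this, recall that $\varphi^\sigma$ determines $\sigma$ up to a multiple of $\lambda_N=\sum_s(-1)^{n-s}W_s$, which is not in $\A_Q$ when $|Q|\leq n-2$.
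\end{proof}

None of the four axioms can be removed from Theorem \ref{thm_main}(i), as the case of null player neutrality already shows.

\begin{remark}\label{rem_indep}
Independence of the axioms in Corollary \ref{cor_npn}. The first three examples follow \citet{GMS26}.
\begin{itemize}
\item The zero solution fails only efficiency.
\item The solution that divides $v(N)$ equally among players $2,\dots,n$ fails only symmetry.
\item Equal surplus division, $\varphi_i^{ESD}(v)=v(i)+\frac1n\bigl(v(N)-\sum_jv(j)\bigr)$, fails only null player neutrality.
\item The solution $\Sh(v)+\sin(v(N))\bigl(\ED(v)-\Sh(v)\bigr)$ fails only negligibility. It is continuous, and the quotients in the definition of negligibility remain bounded. So $o(m)$ cannot be weakened to $O(m)$.
\end{itemize}
\end{remark}

\section{Further insights}\label{sec_further}

Neutrality has a directed counterpart. Let $\Sigma=(\sigma^1,\dots,\sigma^k)$ be a finite list of aggregates.

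\textbf{$\Sigma$-monotonicity}. For all $v,w\in\V^N$ and $i\in N$, if $\sigma^l(v)\geq\sigma^l(w)$ for all $l$ and $\partial_iv(S)\geq\partial_iw(S)$ for all $S\subseteq N\setminus i$, then $\varphi_i(v)\geq\varphi_i(w)$.

The empty list gives the strong monotonicity of \citet{Young85}, and the list consisting of $v(N)$ gives the weak monotonicity of \citet{Brink13}. Call $\Sigma$ \emph{positive} if there is a game $e$ in which all marginal contributions of all players, and all the numbers $\sigma^l(e)$, are strictly positive. For example, any list of total worths $W_s$ is positive, as $e(S)=s$ shows.

For $T\subseteq N\setminus i$ we have $\lambda_{T\cup i}(v)=\sum_{S\subseteq T}(-1)^{t-s}\partial_iv(S)$. Substituting this into the definition of $\varphi^\sigma$ gives
\begin{equation}\label{eq_marg}
\varphi_i^\sigma(v)=\frac{\sigma(v)}n+\sum_{S\subseteq N\setminus i}p_s(\sigma)\,\partial_iv(S),
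\end{equation}
where
$$
p_s(\sigma)=\sum_{t=s}^{n-1}(-1)^{t-s}\binom{n-1-s}{t-s}\frac{1-\alpha_{t+1}}{t+1}.
$$
In particular, $p_s(0)=s!(n-1-s)!/n!>0$ are the Shapley coefficients. The next result does not assume negligibility.

\begin{theorem}\label{thm_mon}
Let $\Sigma$ be a positive list of aggregates, and let $\A$ be its span.
\begin{itemize}
\item[(i)] If $\A$ is coarse, a solution satisfies efficiency, symmetry, and $\Sigma$-monotonicity if and only if it equals $\varphi^\sigma$ for a nonnegative linear combination $\sigma$ of the members of $\Sigma$ such that $p_s(\sigma)\geq0$ for $s=0,\dots,n-1$.
\item[(ii)] If $\A$ is not coarse, these three axioms admit non-additive solutions.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Sufficiency follows from \eqref{eq_marg}. Conversely, let $\varphi$ satisfy the three axioms. Applying $\Sigma$-monotonicity in both directions gives $\A$-neutrality.

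We claim that $\varphi$ is Lipschitz. Take $e$ as in the definition of positivity. There is $C>0$ such that, for every game $z$, both games $C\|z\|e\pm z$ have nonnegative marginal contributions and nonnegative values of all $\sigma^l$. Put $\varepsilon=C\|z\|$. By monotonicity, $\varphi_i(v)$ and $\varphi_i(v+z)$ both lie in the interval $[\varphi_i(v-\varepsilon e),\varphi_i(v+\varepsilon e)]$. By efficiency, the lengths of these $n$ intervals add up to $2\varepsilon e(N)$. Hence $|\varphi_i(v+z)-\varphi_i(v)|\leq2Ce(N)\|z\|$.

By Proposition \ref{prop_negl} and Theorem \ref{thm_main}, $\varphi=\varphi^\tau$ for some $\tau\in\A$. The linear functional $\varphi_1$ is nonnegative wherever all the $\sigma^l$ and all marginal contributions of player $1$ are nonnegative. By Farkas' lemma,
$$
\varphi_1(v)=\frac{\sigma(v)}n+\sum_{S\subseteq N\setminus1}q_S\,\partial_1v(S),
$$
where $\sigma$ is a nonnegative combination of the $\sigma^l$ and all $q_S\geq0$. Evaluating at $u_T$ with $1\notin T$ shows that $\sigma$ and $\tau$ have the same first $n-1$ weights. So $\varphi=\varphi^\sigma$. The functionals $v\mapsto\partial_1v(S)$ are linearly independent, and comparison with \eqref{eq_marg} gives $p_s(\sigma)=q_S\geq0$.

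(ii) Let $\chi$ be the solution from the proof of Theorem \ref{thm_sharp}. The seminorm
$$
\nu_i(z)=\sum_l|\sigma^l(z)|+\sum_{S\subseteq N\setminus i}|\partial_iz(S)|
$$
has kernel $K_i$. Since $\chi_i$ is Lipschitz and $K_i$-invariant, and all norms on $\V^N/K_i$ are equivalent, there is $B>0$ with $|\chi_i(v+z)-\chi_i(v)|\leq B\nu_i(z)$ for all $i,v,z$. Take $\sigma=\varepsilon\sum_l\sigma^l$, with $\varepsilon>0$ so small that all $p_s(\sigma)$ are positive. Let $\delta$ be the least of $\varepsilon/n$ and the numbers $p_s(\sigma)$. By \eqref{eq_marg}, $\varphi_i^\sigma(z)\geq\delta\nu_i(z)$ whenever all $\sigma^l(z)$ and all $\partial_iz(S)$ are nonnegative. Hence $\varphi^\sigma+(\delta/B)\chi$ is $\Sigma$-monotonic. It is also efficient, symmetric, and not additive.
\end{proof}

For the list consisting of $v(N)$, we have $\sigma(v)=\alpha v(N)$ with $\alpha\geq0$, and $p_s(\sigma)=(1-\alpha)p_s(0)$. Theorem \ref{thm_mon} then gives $\alpha\in[0,1]$, which is the theorem of \citet{Casajus14}.

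Now add the surplus $v(N)-\sum_jv(j)$ to the list. The list remains positive, by $e(S)=s^2$, and its span is coarse exactly when $n\geq4$. If $\sigma$ gives coefficients $\alpha,\beta\geq0$ to the two aggregates, then
$$
\varphi^\sigma=\alpha\ED+\beta\varphi^{ESD}+(1-\alpha-\beta)\Sh,
$$
and the inequalities $p_s(\sigma)\geq0$ reduce to $\alpha+\beta\leq1$. We obtain the convex combinations of the three solutions for every $n\geq4$, and we see that the characterization fails for $n=3$. Characterizations of such convex combinations by monotonicity are due to \citet{Yokote17}. What Theorem \ref{thm_mon} adds is an exact criterion covering all positive lists. For instance, under efficiency and symmetry, $(W_s)_{s\in Q}$-monotonicity implies linearity if and only if $|Q|\leq n-2$.

Finally, for the original neutrality axiom, the same method shows exactly which solutions negligibility excludes. The reduction to Cauchy's equation used below is standard for division rules with at least three agents \citep[see, e.g.,][]{Ju07}.

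\begin{proposition}\label{prop_free}
A solution $\varphi$ satisfies efficiency, symmetry, and null player neutrality if and only if there are additive functions $f_{c,d}:\R\to\R$, $(c,d)\in\R^2$, such that, for all $v$ and $i$,
$$
\varphi_i(v)=\Sh_i(v)+f_{v(N),\lambda_N(v)}\bigl(\ED_i(v)-\Sh_i(v)\bigr).
$$
\end{proposition}
\begin{proof}
Here $K_i=\{z\in Z_i:z(N)=0\}$. A solution of this form is efficient and symmetric. It is neutral because adding $z\in K_i$ to $v$ changes none of $v(N)$, $\lambda_N(v)$, and $\Sh_i(v)$.

Conversely, construct $F^c$ and $H^c$ as in Step 1 of the proof of Theorem \ref{thm_main}, with $P(v)=v(N)$. Fix $v$ with $v(N)=c$, and put $b_i(x)=F_i^c(v+xu_i)-F_i^c(v)$, so that $b_i(0)=0$. If $\sum_jx_j=0$, then $H^c$ vanishes at $v$ and at $v+\sum_jx_ju_j$, which gives $\sum_ib_i(x_i)=0$. For distinct $i,j,l$ we thus have
$$
b_i(x)+b_j(y)+b_l(-x-y)=0 .
$$
Setting one variable equal to zero gives $b_i(x)=-b_l(-x)=b_j(x)$. So the $b_i$ are all the same function $b$, and $b$ is additive.

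Computing $b$ through player $i$ shows that it does not change when an element of $K_i$ is added to $v$. The spaces $K_i$ together span $\{z:z(N)=\lambda_N(z)=0\}$, since their union contains all games $u_j-u_l$ and all games $u_T-u_j$ with $j\in T\neq N$. Hence $b$ depends only on $c$ and $d=\lambda_N(v)$, and we write it $b_{c,d}$.

For an arbitrary game $v$, comparison with $v-(v(N)-c)u_1$ now gives $H^c(v)=b_{c,\lambda_N(v)}(v(N)-c)$. Since $\lambda_N$ is $Z_i$-invariant for every $i$, Lemma \ref{lem_young} yields $F_i^c(v)=b_{c,\lambda_N(v)}(\Sh_i(v)-c/n)$. Take $c=v(N)$ and $f_{c,d}=-b_{c,d}$.
\end{proof}

\section{Conclusions}\label{sec_concl}

In the characterization of \citet{GMS26}, linearity can be replaced by negligibility, a growth condition that cannot be relaxed from $o(m)$ to $O(m)$. Under efficiency, symmetry, and negligibility, linearity continues to follow when a player's payoff may depend, besides her marginal contributions, on the total worths at any $n-2$ coalition sizes. It no longer follows with $n-1$ sizes. Theorems \ref{thm_main} and \ref{thm_sharp} give the corresponding boundary for all anonymous spaces of linear statistics, and Theorem \ref{thm_mon} shows that the same boundary governs monotonicity with respect to positive lists of aggregates.

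Our proofs use the class of all games, since they follow unbounded rays within the subspaces $Z_i$. We leave open whether the same boundary applies to superadditive or convex games, and what replaces it for spaces of statistics that are not anonymous.

\end{document}
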